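\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M^2}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\dB}{\,d\overleftarrow B}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\st}{\mathsf t}
\newcommand{\pp}{\mathsf p}
\newcommand{\ep}{\varepsilon}
\newcommand{\cv}{\rightsquigarrow}
\newcommand{\pf}{\noindent{\bf Proof.}\ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\bf Backward Doubly Stochastic Differential Equations on Networks: Exact Solvability Thresholds and Mean-Field Limits}
\author{Claude}
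\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ backward doubly stochastic differential equations (BDSDEs) with private noises, coupled through noise coefficients $\psi^i(\sum_jA_{ij}\phi^j(Z^{jj}))$, where $\psi^i,\phi^j$ are adapted $1$-Lipschitz maps. We determine exactly the matrices $A$ for which all such systems are uniquely solvable in $L^2$. If both maps are arbitrary, the answer is the contraction condition of Pardoux and Peng, up to diagonal scaling. If one is the identity, the matrix $(A_{ij}^2)$ must have spectral radius less than one. If both are the identity, the product of the $|A_{ij}|$ along every cycle must be less than one. The critical size of all-to-all couplings is therefore $N^{-1}$, $N^{-1/2}$ or $1$.

We then prove two limit theorems for Lipschitz systems that combine a contractive mean-field part with couplings of the last two kinds. Couplings $b/N$, with any $b$, give a mean-field BDSDE at rate $N^{-1/2}$. Random couplings of size $N^{-1/2}$ with finite fourth moment give, under an explicit Lipschitz bound whose constant is optimal, a new equation driven by a self-consistent Gaussian field.
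\end{abstract}

\noindent{\bf Keywords.} Backward doubly stochastic differential equations, contraction condition, mean-field limit, random networks, Wiener chaos.

\section{Introduction}

The backward doubly stochastic differential equation (BDSDE)
\[
Y_t=\xi+\int_t^Tf(s,Y_s,Z_s)ds+\int_t^Tg(s,Y_s,Z_s)\dB_s-\int_t^TZ_sdW_s
\]
goes back to Pardoux--Peng \cite{PP}, who used it to represent solutions of stochastic partial differential equations. Their existence and uniqueness theorem requires $z\mapsto g(s,y,z)$ to be a strict contraction.

Wang--Zhu--Shi \cite{WZS} introduced the mean-field version (MF-BDSDE), in which $f$ and $g$ also depend on
\[
\Gamma^l=\E'[\theta^l(s,\omega,\omega',Y_s,Z_s,Y'_s,Z'_s)],\qquad l=f,g.
\]
Here the prime marks an independent copy. They solved this equation when
\begin{equation}\label{alpha}
\alpha:=\alpha_1+\alpha_2\alpha_3+\alpha_2\alpha_4<1,
\end{equation}
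where $\alpha_1,\alpha_2$ are squared Lipschitz constants of $g$ in $z,\Gamma^g$, and $\alpha_3,\alpha_4$ are those of $\theta^g$ in $z,z'$. So the interaction, too, has to be contractive. Later work on law-dependent coefficients keeps a condition of this kind, see Li--Xing \cite{LX} and Song--Wang \cite{SW}. Large particle systems are among the motivations given in \cite{WZS}, but the passage to the limit is left aside there.

This paper is about the particle system itself,
\begin{equation}\label{sys}
Y^i_t=\xi^i+\int_t^T\bff^i_s(Y,Z)ds+\int_t^T\bg^i_s(Y,Z)\dB^i_s-\sum_{k=1}^N\int_t^TZ^{ik}_sdW^k_s,\qquad 1\le i\le N,
\end{equation}
where the pairs $(W^i,B^i)$ are independent and $Z=(Z^i)_i$ with $Z^i:=Z^{ii}$. We address two questions.

The first is how strong the interaction may be. Suppose that $Z$ enters $\bg^i$ through $\psi^i(\sum_jA_{ij}\phi^j(Z^j))$, with adapted $1$-Lipschitz maps $\psi^i,\phi^j$. Theorem \ref{main} gives a necessary and sufficient condition for all systems of each of the following classes to be uniquely solvable. Here $D$ runs over positive diagonal matrices, $\rho$ is the spectral radius and $A\circ A=(A_{ij}^2)$.
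\begin{center}
\begin{tabular}{llll}
$\phi$&$\psi$&exact condition&for $A_{ij}=b/N$\\ \hline
arbitrary&arbitrary&$\inf_D\|DAD^{-1}\|<1$&$|b|<1$\\
identity&arbitrary&$\rho(A\circ A)<1$&$|b|<\sqrt N$\\
arbitrary&identity&$\rho(A\circ A)<1$&$|b|<\sqrt N$\\
identity&identity&$|A_{i_1i_2}A_{i_2i_3}\cdots A_{i_mi_1}|<1$ for all cycles&$|b|<N$
\end{tabular}
\end{center}
The contraction condition is thus exact, after scaling, in the first class. In the others it can miss the threshold by a factor $\sqrt N$ or $N$. The reason is that the map from $\bg$ to $Z$ acts on the Wiener chaos as a shift of words, and this yields orthogonality relations which It\^o's formula for $|Y|^2$ does not detect. Scaled norms are familiar from robust control, see Shamma \cite{Sh}, and we borrow a separation argument from that subject. Spectral radii of entrywise squared matrices occur in mean-square stability, see Lu--Skelton \cite{LS}. We know of no earlier exact criterion for networks of BDSDEs.

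The second question is what happens as $N\to\infty$. For equations without the backward integral, and couplings of size $1/N$, this was studied by Buckdahn--Djehiche--Li--Peng \cite{BDLP}, Lauri\`ere--Tangpi \cite{LT}, Bayraktar--Wu--Zhang \cite{BWZ} and Gao--Hu--Wen \cite{GHW}. We take Lipschitz coefficients, with
\[
\bg^i=g\big(Y^i,Z^i,\Gamma^{g,i},(A_NZ)^i\big)+\big(A_N\phi^g(Y,Z)\big)^i+c(A_NZ)^i .
\]
Let $\ell_1$ be the Lipschitz constant of $g$ in its last argument, and $\ell_2$ that of $\phi^g$ in $z$. If $(A_N)_{ij}=b/N$ and (\ref{alpha}) holds, Theorem \ref{mf} gives convergence at rate $N^{-1/2}$ for all values of $b,c,\ell_1,\ell_2$. For $b=0$ the limit is the equation of \cite{WZS}.

The table shows that the nonlinear terms involving $A_N$ become critical only at size $N^{-1/2}$. Theorem \ref{dis} treats this size. We add to $b/N$ the random couplings $\sigma x_{ij}/\sqrt N$, where the pairs $(x_{ij},x_{ji})$ are i.i.d., exchangeable and standardized, with finite fourth moment. If
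\begin{equation}\label{thr}
\sqrt\alpha+|\sigma|(\ell_1+\ell_2)<1,
\end{equation}
the empirical law converges to the law of the solution of a new MF-BDSDE. Its interaction is a Gaussian field plus a reaction term, and the off-diagonal integrands $Z^{ik}$ survive in it as an additional martingale. The constant $1$ in (\ref{thr}) cannot be raised without losing well-posedness (Remark \ref{sharp}).

Forward diffusions with such couplings are the subject of dynamical mean-field theory, see Ben Arous--Guionnet \cite{BG}, Dembo--Lubetzky--Zeitouni \cite{DLZ} and Arnese--Hu \cite{AH}. Urbani \cite{U} treated a related control problem by the replica method. For a backward equation the conditional expectations, given the couplings, must also pass to the limit. We use the tree polynomials of Jones--Pesenti \cite{JP}; see also \cite{BLM}, and \cite{Y} for the splitting into a Gaussian and a reaction part. Lemmas \ref{mom} and \ref{mat} are versions of their results for trees labelled by Brownian functionals. What we add is that the whole two-sided stochastic calculus acts on the labels.

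Section 2 contains the linear theory and the shift structure. The thresholds are proved in Section 3. Sections 4 and 5 give the two limit theorems, and Section 6 solves one example.

\section{Preliminaries}

Let $E$ be the canonical probability space of $\omega=(W,B)$, a pair of independent $d$-dimensional Brownian motions on $[0,T]$, and put
\[
\cE_{s,t}=\sigma(W_r:r\le s)\vee\sigma(B_T-B_r:r\ge t),\qquad s,t\in[0,T].
\]
All $\sigma$-fields are completed. The unknowns $Y$ and $Z$ of one particle take values in $\R^n$ and $\R^{n\times d}$.

A particle observes more than its own noise. We therefore consider probability spaces carrying $\omega$ and $\sigma$-fields $\cF_{s,t}$, and write $P_{s,t}=\E[\,\cdot\,|\cF_{s,t}]$ and $\cF_t=\cF_{t,t}$. Such a space is called \emph{admissible} if:
\begin{enumerate}
\item[(F1)] $\cF_{s,t}=\cE_{s,t}\vee\cF^\circ_{s,t}$, where $\cF^\circ_{s,t}$ increases in $s$ and decreases in $t$, and $\cF^\circ:=\cF^\circ_{T,0}$ is independent of $\omega$;
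\item[(F2)] $P_{s,t}P_{s',t'}=P_{s\wedge s',t\vee t'}$;
\item[(F3)] for $X\in L^2$, the processes $P_{t,0}X$ and $P_{T,t}X$ have continuous versions.
\end{enumerate}
The space $E$ is admissible. The \emph{$N$-particle space} carries independent copies $\omega^1,\dots,\omega^N$ of $\omega$ and an independent $\sigma$-field $\mathcal I$, with $\cF_{s,t}=\mathcal I\vee\bigvee_i\cE^i_{s,t}$. It is admissible for each $\omega^i$. The $\sigma$-field $\mathcal I$ will carry the random couplings, and it is trivial until Section 5.

Let $\cM$ be the space of square integrable processes $x$ such that $x_t$ is $\cF_t$-measurable for a.e.\ $t$. We put
\[
\|X\|^2=\E|X|^2,\qquad \|x\|_\beta^2=\int_0^Te^{\beta t}\|x_t\|^2dt\quad(\beta\ge0),\qquad \|x\|=\|x\|_0 .
\]
By (F2) and (F3), $P_{s,t}$ is strongly continuous in $(s,t)$. Given a partition, replace $x\in\cM$ on each cell $(s,s']$ by $P_{s,s'}$ of its time average. These \emph{step approximations} converge to $x$ as the mesh tends to zero. Hence the processes $X1_{(s,s']}$ with $X\in L^2(\cF_{s,s'})$ are total in $\cM$.

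The integrals $I_Wx=\int_0^Tx\,dW$ and $I_Bx=\int_0^Tx\dB$ are isometries from $\cM$ to $L^2$. The central object of this paper is the operator
\[
K=I_W^*I_B:\cM\to\cM .
\]
We denote the closure of its range by $\cR$. With $Q=\E[\,\cdot\,|\cF^\circ]$ we have
\begin{equation}\label{KQ}
KQ=QK=0.
\end{equation}
Indeed, $I_BQx$ is measurable for $\sigma(B)\vee\cF^\circ$, and $I_Wx'$ is centred given this $\sigma$-field. So $\langle KQx,x'\rangle=0$, and the other identity is symmetric. Moreover, for $a\in L^2(E)$ and $R\in L^2(\cF^\circ)$,
\begin{equation}\label{prod}
(I_W^*(aR))_t=(I_W^*a)_t\,P_{t,t}R,
\end{equation}
where $I_W^*a$ is computed on $E$. To see this, test both sides against $hr1_{(s,s']}$ with $h\in L^2(\cE_{s,s'})$ and $r\in L^2(\cF^\circ_{s,s'})$.

The next lemma is the linear theory of \cite{PP}, on an admissible space.

\begin{lemma}\label{lin}
Let $\xi\in L^2(\cF_T)$ and $F,H\in\cM$. The equation
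\begin{equation}\label{lineq}
Y_t=\zeta_t-\int_t^TZ_sdW_s-(M_T-M_t),\qquad \zeta_t:=\xi+\int_t^TF_sds+\int_t^TH_s\dB_s,
\end{equation}
has a unique solution such that $Y,Z\in\cM$, $Y$ is continuous, and $M$ is a square integrable $(\cF_{t,0})$-martingale orthogonal to $W$ with $M_0=0$. It is given by
\[
Y_t=P_{t,t}\zeta_t,\qquad Z=V+KH,\qquad V:=I_W^*\Big(\xi+\int_0^TF_sds\Big).
\]
It satisfies $\E\sup_t|Y_t|^2+\|Z\|^2+\|M_T\|^2\le C_T(\|\xi\|^2+\|F\|^2+\|H\|^2)$. If $\xi=0$ and $\beta>0$, then
\begin{equation}\label{est}
\|Y\|_\beta\le\frac2\beta\|F\|_\beta+\frac1{\sqrt\beta}\|H\|_\beta,\qquad
\|V\|_\beta\le\frac2{\sqrt\beta}\|F\|_\beta,\qquad \|KH\|_\beta\le\|H\|_\beta .
\end{equation}
\end{lemma}

\pf Any solution has $Y_t=P_{t,0}\zeta_t$. This equals $P_{t,t}\zeta_t$, since $\zeta_t$ is $\cF_{T,t}$-measurable. With $m_t=P_{t,0}\zeta_0$ we get $Y_t=m_t-(\zeta_0-\zeta_t)$, so (\ref{lineq}) amounts to the Kunita--Watanabe decomposition $m=m_0+\int Z\,dW+M$.

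The increment $m_{t+h}-m_t=(P_{t+h,0}-P_{t,0})\zeta_t$ is $\cF_{T,t}$-measurable. For a.e.\ $t$,
\[
Z_t=\lim_{h\downarrow0}h^{-1}P_{t,0}\big[(m_{t+h}-m_t)(W_{t+h}-W_t)^\top\big]\quad\mbox{in }L^1,
\]
so $Z_t$ is $\cF_t$-measurable by (F2). Hence $Z\in\cM$ and $Z=I_W^*\zeta_0$. Doob's inequality gives the first bound.

Both $\|Y_t\|^2$ and $\int_t^T\|Z_s\|^2ds$ are at most $\|\zeta_t\|^2$. Therefore both $\beta\|Y\|^2_\beta$ and $\|Z\|_\beta^2$ are at most $\|\zeta_0\|^2+\beta\|\zeta\|_\beta^2$. If $\xi=F=0$, this quantity equals $\|H\|_\beta^2$. If $\xi=H=0$ and $u(t)=\int_t^T\|F_s\|ds$, it is at most
\[
u(0)^2+\beta\|u\|_\beta^2=2\int_0^Te^{\beta t}u(t)\|F_t\|dt\le2\|u\|_\beta\|F\|_\beta .
\]
The last display also gives $\|u\|_\beta\le2\|F\|_\beta/\beta$. Now (\ref{est}) follows by linearity.\eop

On the $N$-particle space we work with families $x=(x^i)_{i\le N}$. Their squared norms are averaged over $i$, and matrices act on the index $i$. The operators $I_W,I_B,K$ act on $x^i$ through $\omega^i$. Thus $(Kx)^i=K_ix^i$ with $K_i=I_{W^i}^*I_{B^i}$, and $\cR$ is the closure of the range of $K$ on families. By martingale representation, $M^i=\sum_{k\ne i}\int Z^{ik}dW^k$ with $Z^{ik}\in\cM$. Solutions of (\ref{sys}) are always understood in the class of Lemma \ref{lin}.

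Let $\|A\|_{p,q}$ be the norm of $A$ from $\ell^p$ to $\ell^q$. So $\|A\|_{2,2}$ is the operator norm, $\|A\|_{1,2}$ and $\|A\|_{2,\infty}$ are the largest Euclidean norms of a column and of a row, and $\|A\|_{1,\infty}=\max|A_{ij}|$.

\begin{lemma}\label{shift}
For families $x\in\cM$ and $u\in\cR$, and every $\beta\ge0$,
\[
\|Au\|_\beta\le\|A\|_{1,2}\|u\|_\beta,\qquad
\|KAx\|_\beta\le\|A\|_{2,\infty}\|x\|_\beta,\qquad
\|KAu\|_\beta\le\|A\|_{1,\infty}\|u\|_\beta .
\]
If $A$ is $\mathcal I$-measurable, the same holds with the essential suprema of its norms.
\end{lemma}

\pf We condition on $\mathcal I$. Take words $\mathbf i=i_1\cdots i_m$ and $\mathbf j=j_1\cdots j_{m'}$ in the letters $1,\dots,N$, and a square integrable function $k$ of $m+1+m'$ increasing times. Put
\[
[\mathbf i|k|\mathbf j]_t=\int_{r_1<\dots<r_m<t<s_1<\dots<s_{m'}}k(r,t,s)\,dW^{i_1}_{r_1}\cdots dW^{i_m}_{r_m}\,dB^{j_1}_{s_1}\cdots dB^{j_{m'}}_{s_{m'}} .
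\]
If $d>1$, then $k$ has one index in $\{1,\dots,d\}$ for each time variable, and the one attached to $t$ is the column index of the process. By the chaos decomposition of $L^2(\cF_t)$, every process in $\cM$ is a sum of such terms, one for each \emph{type} $(\mathbf i,\mathbf j)$. Different types are orthogonal at a.e.\ time, and $\|[\mathbf i|k|\mathbf j]\|_\beta^2=\int e^{\beta t}|k|^2$.

Applying $I_{B^i}$ or $I_{W^i}$ inserts $dB^i_t$ or $dW^i_t$ and gives a multiple Wiener integral over the whole simplex. This is clear for indicators of products of disjoint intervals, and it extends by isometry. Two such integrals are orthogonal unless their sequences of integrators agree. Hence
\begin{equation}\label{word}
K_i[\mathbf i\,i\,|k|\,\mathbf j]=[\mathbf i\,|k|\,i\,\mathbf j],
\end{equation}
and $K_i$ annihilates every type whose first word does not end in $i$.

In (\ref{word}) the kernel is unchanged, and the role of $t$ passes to the preceding time variable. Different $K_i$ are supported on different types. So a single process $x$ satisfies
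\begin{equation}\label{bessel}
\sum_i\|K_ix\|_\beta^2\le\|x\|_\beta^2 .
\end{equation}
Moreover, $u\in\cR$ exactly when, for every $j$, all second words occurring in $u^j$ begin with $j$. In that case $u^1,\dots,u^N$ are orthogonal, and so are $K_iu^1,\dots,K_iu^N$. Thus
\begin{equation}\label{pyth}
\|(Au)^i\|_\beta^2=\sum_jA_{ij}^2\|u^j\|_\beta^2,\qquad
\|(KAu)^i\|_\beta^2=\sum_jA_{ij}^2\|K_iu^j\|_\beta^2 .
\end{equation}
By the Cauchy--Schwarz inequality, $\|(KAx)^i\|_\beta^2\le\|A\|_{2,\infty}^2\sum_j\|K_ix^j\|_\beta^2$. Summing over $i$ and using (\ref{bessel}) gives the three claims.\eop

\section{The unique solvability of BDSDEs on a network}

Fix a real $N\times N$ matrix $A$ and exponents $p\in\{1,2\}$, $q\in\{2,\infty\}$. We say that (\ref{sys}) belongs to the class $\mathcal C_{p,q}(A)$ if the following holds.
\begin{enumerate}
\item[(H1)] The $\xi^i$ are in $L^2(\cF_T)$, and
\[
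\bff^i_t=f^i(t,Y_t,Z_t),\qquad \bg^i_t=h^i(t,Y_t)+\psi^i\Big(t,\sum_jA_{ij}\phi^j(t,Z^j_t)\Big).
\]
The maps $f^i,h^i,\psi^i,\phi^i$ are jointly measurable, and $\cF_t$-measurable at time $t$. The maps $f^i,h^i$ are uniformly Lipschitz and square integrable at the origin. The maps $\psi^i,\phi^i$ from $\R^{n\times d}$ to itself are $1$-Lipschitz and vanish at the origin. If $p=1$, every $\phi^i$ is the identity. If $q=\infty$, every $\psi^i$ is the identity.
\end{enumerate}
Put
\[
r_{p,q}(A)=\inf\{\|DAD^{-1}\|_{p,q}:D\mbox{ positive diagonal}\}.
\]

\begin{remark}\label{radii}\rm
One has the classical identities
\[
r_{1,2}(A)=r_{2,\infty}(A)=\rho(A\circ A)^{1/2},\qquad
r_{1,\infty}(A)=\max_{m\le N}\ \max_{i_1,\dots,i_m}|A_{i_1i_2}\cdots A_{i_mi_1}|^{1/m}.
\]
The right sides are invariant under scaling and bounded by the corresponding norms, which gives $\ge$. If $r^2>\rho(A\circ A)$, then $w=\sum_{m\ge0}r^{-2m}(A\circ A)^m\mathbf 1$ satisfies $\sum_jA_{ij}^2w_j\le r^2w_i$. So $r_{2,\infty}(A)\le r$, and transposition handles $r_{1,2}$. If $r$ exceeds the maximum over cycles, let $w_i$ be the largest product of the numbers $|A_{kl}|/r$ along a path starting at $i$, the empty path included. Then $1\le w_i<\infty$ and $|A_{ij}|w_j\le rw_i$, so $r_{1,\infty}(A)\le r$.
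\end{remark}

\begin{theorem}\label{main}
Every system in $\mathcal C_{p,q}(A)$ has exactly one solution if and only if $r_{p,q}(A)<1$.
\end{theorem}

Sufficiency rests on a weaker form of the contraction condition. The following lemma holds both for one equation on an admissible space and for families on the $N$-particle space.

\begin{lemma}\label{fix}
Let $\bff,\bg:\cM\times\cM\to\cM$ be $L$-Lipschitz for every norm $\|\cdot\|_\beta$. Suppose that for some $\kappa<1$,
\begin{equation}\label{weak}
\|K\bg(y,z+u)-K\bg(y,z)\|_\beta\le\kappa\|u\|_\beta\qquad\mbox{for all }y,z\in\cM,\ u\in\cR,\ \beta\ge0 .
\end{equation}
Then {\rm(\ref{lineq})} with $F=\bff(Y,Z)$ and $H=\bg(Y,Z)$ has a unique solution. If $F^0,H^0\in\cM$ are added to $\bff,\bg$, the change in the solution satisfies
\[
\big\|\sup\nolimits_t|\delta Y_t|\big\|+\|\delta Z\|+\|\delta M_T\|\le C(L,\kappa,T)(\|F^0\|+\|H^0\|).
\]
\end{lemma}

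\pf For $(y,v,u)\in\cM\times\cM\times\cR$, apply Lemma \ref{lin} with $F=\bff(y,v+u)$ and $H=\bg(y,v+u)$, and set
\[
\Theta(y,v,u)=(Y,V,KH).
\]
Solutions correspond bijectively to fixed points of $\Theta$. For $\beta\ge1$, (\ref{est}) and (\ref{weak}) show that differences satisfy
\begin{align*}
\|\delta Y\|_\beta+\|\delta V\|_\beta&\le C_L\beta^{-1/2}(\|\delta y\|_\beta+\|\delta v\|_\beta+\|\delta u\|_\beta),\\
\|K\delta H\|_\beta&\le L(\|\delta y\|_\beta+\|\delta v\|_\beta)+\kappa\|\delta u\|_\beta .
\end{align*}
For the norm $\beta^{1/4}(\|y\|_\beta+\|v\|_\beta)+\|u\|_\beta$, the Lipschitz constant of $\Theta$ is therefore at most $\kappa+C'_L\beta^{-1/4}$. This is below $(1+\kappa)/2$ for some $\beta=\beta(L,\kappa)$. Adding $F^0,H^0$ changes $\Theta$, and hence its fixed point, by at most $C(\|F^0\|+\|H^0\|)$. The first bound of Lemma \ref{lin} then gives the last claim.\eop

\noindent{\bf Proof of Theorem \ref{main}.} \emph{Step 1: sufficiency.} Multiplying the $i$th equation by $D_{ii}$ turns a system in $\mathcal C_{p,q}(A)$ into one in $\mathcal C_{p,q}(DAD^{-1})$. So we may assume $\kappa:=\|A\|_{p,q}<1$. Then (\ref{weak}) holds. For $(p,q)=(2,2)$ this follows from (\ref{est}). For $(1,2)$, $(2,\infty)$ and $(1,\infty)$ it follows from the three inequalities of Lemma \ref{shift}, in that order. Lemma \ref{fix} applies.

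\medskip
\emph{Step 2: a reduction.} From now on let $r_{p,q}(A)\ge1$. We shall take for $\psi^i,\phi^i$ multiplications by adapted processes with values in $[-1,1]$, so that $\bg=\psi A\phi$ is a bounded linear operator. Let $\xi=0$, $f=0$ and $h\in\cM$. The system is then equivalent to
\[
Z=Kh+K\bg Z .
\]
Suppose that it has exactly one solution for every $h$. Then $I-K\bg$ is injective. It is also onto: if $Z$ is the solution for $h=\bg x$, then $(I-K\bg)(x+Z)=x$. So it has a bounded inverse. It thus suffices to choose $\psi,\phi$ so that $I-K\bg$ is not invertible.

We write the constructions for $n=d=1$; in general one uses first coordinates only. Let $I_\nu=(2^{-\nu}T,2^{1-\nu}T]$ for $\nu\ge1$.

\medskip
\emph{Step 3: the class $(1,\infty)$.} Here $\bg=A$. By Remark \ref{radii} there is a periodic sequence $j_0,j_1,\dots$ such that $\pi_m=A_{j_mj_{m-1}}\cdots A_{j_1j_0}$ satisfies $|\pi_m|\ge1$ for infinitely many $m$. Let $x$ be a family of norm one whose only nonzero component is
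\[
x^{j_0}=[j_\nu\cdots j_1|k|\emptyset].
\]
By (\ref{word}), for $m\le\nu$ all components of $(KA)^mx$ vanish except the one with index $j_m$, which is $\pi_m[j_\nu\cdots j_{m+1}|k|j_m\cdots j_1]$. Also $(KA)^{\nu+1}x=0$. So $Z=\sum_{m\le\nu}(KA)^mx$ satisfies $(I-KA)Z=x$, whereas $\|Z\|^2=\sum_{m\le\nu}\pi_m^2\to\infty$ as $\nu\to\infty$.

\medskip
\emph{Step 4: the class $(1,2)$.} We construct one process $\chi$ on $E$, with values in $\{0,\pm1\}$, such that $I-K\chi A$ is not invertible for any $N$ and any $A$ with $\rho(A\circ A)\ge1$. Here $\chi$ multiplies the $i$th component by $\chi^i=\chi(\omega^i)$.

The basic operation moves a process to a much smaller set of times, with almost no loss of norm. Let $S$ be a finite disjoint union of intervals, and cut each of them into $k$ equal cells. In a cell $(s,s']$ let $\bar s=s+(s'-s)/k$. Put
\[
S'=\bigcup_{\rm cells}(s,\bar s],\qquad \chi'=\sum_{\rm cells}{\rm sgn}(W_{\bar s}-W_s)1_{(\bar s,s']} .
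\]
We claim that for a single process $x\in\cM$ supported in $S$, as $k\to\infty$,
\begin{equation}\label{move}
\|1_{S'}x\|\to0,\qquad \|(1-1_{S'})K_i(\chi'^ix)\|\to0,\qquad \|1_{S'}K_i(\chi'^ix)\|\to\|x\| .
\end{equation}
The first limit is clear. For the others we may replace $x$ by its step approximation $x_k$. A cell on which $x_k=X\in L^2(\cF_{s,s'})$ contributes
\[
X\,(B^i_{s'}-B^i_{\bar s})\,{\rm sgn}(W^i_{\bar s}-W^i_s)
\]
to $I_{B^i}(\chi'^ix_k)$. The sign is an It\^o integral against $W^i$ over $(s,\bar s]$, and the other two factors are $\cF_t$-measurable for $t$ in that interval. Hence $I_{B^i}(\chi'^ix_k)=I_{W^i}x'$ for some $x'\in\cM$ supported in $S'$. So $K_i(\chi'^ix_k)=x'$ and $\|x'\|^2=(1-1/k)\|x_k\|^2$. This proves (\ref{move}). The convergence is uniform on the unit sphere of any finite-dimensional space of processes.

Now fix $\nu$, work with $\nu$ particles, and let $\eta=\nu^{-3\nu}$. Start from $S_0=I_\nu$, $x_0=|I_\nu|^{-1/2}1_{I_\nu}$ and $V_0=\R x_0$. For $m=0,\dots,\nu-1$, apply the basic operation to $S_m$. Take $k$ so large that the errors in (\ref{move}) are at most $\eta$ for all unit vectors of $V_m$ and all $i\le\nu$. Call the resulting set and process $S_{m+1}$ and $\chi_m$, and put
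\[
V_{m+1}={\rm span}\{1_{S_{m+1}}K_i(\chi_m^ix):x\in V_m,\ i\le\nu\}.
\]
The $\chi_m$ have the disjoint supports $S_m\setminus S_{m+1}$. We define $\chi=\sum_{m<\nu}\chi_m$ on $I_\nu$.

Let $\rho(A\circ A)\ge1$, $\nu\ge N$ and $\Lambda=\max(1,\|A\|_{2,2})$. Define families on the $N$-particle space by
\[
Z_1^i=1_{S_1}K_i(\chi_0^ix_0),\qquad Z_{m+1}=1_{S_{m+1}}K(\chi_mAZ_m),\quad 1\le m<\nu .
\]
The description of $\cR$ by types shows that $Z_m\in\cR$. The components of $Z_m$ and $AZ_m$ lie in $V_m$, and $\|Z_m\|\le\Lambda^m$. By (\ref{pyth}) and (\ref{move}), the vectors $e_m=(\|Z_m^i\|^2)_i$ satisfy
\[
e_1\ge(1-\eta)^2\mathbf 1,\qquad e_{m+1}\ge(1-\eta)^2(A\circ A)e_m .
\]
The sum of the entries of a nonnegative matrix is at least its spectral radius, so $\|Z_m\|^2\ge(1-\eta)^{2\nu}/N$. The first two estimates in (\ref{move}) give
\[
|\langle Z_m,Z_{m'}\rangle|\le\eta\Lambda^{2\nu}\quad(m\ne m'),\qquad
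\|K\chi AZ_m-Z_{m+1}\|\le2\eta\Lambda^\nu\quad(m<\nu).
\]
Finally $\chi AZ_\nu=0$, because $\chi$ vanishes on $S_\nu$. For $Z=Z_1+\dots+Z_\nu$ we conclude that $\|(I-K\chi A)Z\|\le1+o(1)$ and $\|Z\|^2\ge\nu/N-o(1)$ as $\nu\to\infty$.

\medskip
\emph{Step 5: the class $(2,\infty)$.} Let $\tilde\omega=(B_T-B_{T-\cdot},W_T-W_{T-\cdot})$ and $\tilde x_t(\omega)=x_{T-t}(\tilde\omega)$. Applied to all particles, this is a unitary involution of $\cM$. It exchanges the two stochastic integrals, so it conjugates $K$ to $K^*$. By Step 4 for $A^\top$, the operator $I-K^*\tilde\chi A^\top$ is not invertible. Neither is its adjoint $I-A\tilde\chi K$. For bounded operators, $I-T_1T_2$ is invertible if and only if $I-T_2T_1$ is. Hence $I-KA\tilde\chi$ is not invertible, and we take $\phi=\tilde\chi$.

\medskip
\emph{Step 6: the class $(2,2)$.} Since $r_{2,2}(A)\ge1$, no positive diagonal matrix $\Delta$ makes $\Delta-A^\top\Delta A$ positive definite. By continuity no nonnegative one does. Apply the minimax theorem to $\sum_iw_i(\Sigma-A\Sigma A^\top)_{ii}$, where $w$ is a probability vector and $\Sigma$ is positive semidefinite of trace one. It gives such a $\Sigma$ with
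\[
\Sigma_{ii}\le(A\Sigma A^\top)_{ii}\qquad\mbox{for all }i .
\]
Choose a $1$-periodic step function $a:\R\to\R^N$ with $\int_0^1aa^\top=\Sigma$. There are $\lambda_i\in[0,1]$ such that $\bar a^i=\lambda_i(Aa)^i$ satisfies $\int_0^1(\bar a^i)^2=\int_0^1(a^i)^2$.

Fix $I_\nu=(s,s']$, of length $\delta$. By mollifying a sawtooth with slopes $\pm1$, choose a smooth periodic function $u$ with $|u|\le\delta$, $|u'|\le1$, and
\[
\E\big[1-u'(\sqrt{T\Sigma_{ii}}\,\mathcal N)^2\big]\le\delta\qquad\mbox{whenever }\Sigma_{ii}>0,
\]
where $\mathcal N$ is standard normal. For an integer $k$ put
\[
X^i_t=\int_0^ta^i(kr)dW^i_r+\int_t^T\bar a^i(kr)\dB^i_r .
\]
For $t\in I_\nu$ we define
\[
\phi^i_t=u'(X^i_t),\qquad\psi^i_t=\lambda_iu'(X^i_t),\qquad Z^i_t=u'(X^i_t)a^i(kt),\qquad H^i_t=u'(X^i_t)\bar a^i(kt),
\]
and we put $Z=H=0$ elsewhere. The two-sided It\^o formula \cite[Lemma 1.3]{PP} gives
\[
I_{W^i}Z^i-I_{B^i}H^i=u(X^i_{s'})-u(X^i_s)-\frac12\int_s^{s'}u''(X^i_t)\big((a^i)^2-(\bar a^i)^2\big)(kt)\,dt .
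\]
The periodic factor has mean zero, and $t\mapsto u''(X^i_t)$ is bounded and $\frac12$-H\"older in $L^2$, uniformly in $k$. So the last integral tends to zero in $L^2$ as $k\to\infty$. Applying $I_W^*$, we obtain $\|Z-KH\|\le3\delta$ for large $k$.

The variable $X^i_t$ is centred Gaussian, and its variance tends to $T\Sigma_{ii}$ uniformly in $t$. So for large $k$ we have $\E[1-u'(X^i_t)^2]\le2\delta$ whenever $\Sigma_{ii}>0$; for the other $i$ we have $a^i=0$. Since
\[
(H-\psi A\phi Z)^i_t=\psi^i_t\sum_jA_{ij}\big(1-u'(X^j_t)^2\big)a^j(kt),\qquad t\in I_\nu,
\]
a large $k=k(\nu)$ gives $\|H-\bg Z\|\le C\delta$ and $\|Z\|^2\ge\delta/N-C\delta^2$, with $C$ independent of $\nu$. We define $\phi,\psi$ in this way on every $I_\nu$. Then $\|(I-K\bg)Z\|/\|Z\|=O(\sqrt\delta)\to0$ as $\nu\to\infty$.\eop

\begin{remark}\rm
Theorem \ref{main} is a statement about classes. The counterexamples in Steps 4--6 have random coefficients, as allowed in \cite{PP} and \cite{WZS}. A particular nonlinear system may remain solvable beyond the threshold of its class.
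\end{remark}

\section{The limit for couplings of size $1/N$}

We now give all particles the same coefficients. Write $X=(Y,Z)$, $x=(y,z)$ and, for $l=f,g$,
\[
\Gamma^{l,i}_t=\frac1N\sum_{j\ne i}\theta^l(t,\omega^i,\omega^j,X^i_t,X^j_t),\qquad \Phi^{l,i}_t=\phi^l(t,\omega^i,X^i_t).
\]
Given a matrix $A_N$ and $c\in\R$, we consider (\ref{sys}) with $\xi^i=\xi(\omega^i)$ and
\begin{equation}\label{hom}
\begin{aligned}
\bff^i_t&=f\big(t,\omega^i,X^i_t,\Gamma^{f,i}_t,(A_N\Phi^f_t)^i\big),\\
\bg^i_t&=g\big(t,\omega^i,X^i_t,\Gamma^{g,i}_t,(A_NZ_t)^i\big)+(A_N\Phi^g_t)^i+c(A_NZ_t)^i .
\end{aligned}
\end{equation}
\begin{enumerate}
\item[(H2)] (i) $\xi\in L^2(\cE_{T,T})$. The maps $f,g,\phi^l,\theta^l$ are jointly measurable with values in Euclidean spaces. At time $t$ they are $\cE_{t,t}$-measurable ($\cE_{t,t}\otimes\cE_{t,t}$-measurable for $\theta^l$). They are uniformly Lipschitz in their Euclidean arguments, and square integrable in the remaining variables when those arguments are zero.

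(ii) For fixed $y,y'$, the increments of $g(t,\omega,y,z,\gamma,w)$, $\theta^g$ and $\phi^g$ satisfy
\begin{gather*}
|\delta g|\le(\alpha_1|\delta z|^2+\alpha_2|\delta\gamma|^2)^{1/2}+\ell_1|\delta w|,\\
|\delta\theta^g|^2\le\alpha_3|\delta z|^2+\alpha_4|\delta z'|^2,\qquad|\delta\phi^g|\le\ell_2|\delta z| .
\end{gather*}
\end{enumerate}
Define $\alpha$ as in (\ref{alpha}). The maps $\bff,\bg$ are Lipschitz uniformly in $N$ as long as $\|A_N\|_{2,2}$ is bounded. For fixed $Y$, Jensen's inequality gives $\|\delta\Gamma^g\|_\beta^2\le(\alpha_3+\alpha_4)\|\delta Z\|_\beta^2$. So by Lemma \ref{shift}, (\ref{weak}) holds with
\begin{equation}\label{kappa}
\kappa_N=\sqrt\alpha+\ell_1\|A_N\|_{1,2}+\ell_2\|A_N\|_{2,\infty}+|c|\,\|A_N\|_{1,\infty}.
\end{equation}

Both of our limit equations have the following form, for a bounded operator $\cA$ on $L^2$ of an admissible space:
\begin{equation}\label{lim}
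\begin{aligned}
Y_t=\xi&+\int_t^Tf(s,X_s,\Gamma^f_s,\cA\Phi^f_s)ds+\int_t^T\big[g(s,X_s,\Gamma^g_s,\cA Z_s)+\cA\Phi^g_s+c\cA Z_s\big]\dB_s\\
&-\int_t^TZ_sdW_s-(M_T-M_t).
\end{aligned}
\end{equation}
Here $\Gamma^l_s=\E'[\theta^l(s,\omega,\omega',X_s,X'_s)]$ and $\Phi^l_s=\phi^l(s,\omega,X_s)$. Let $\Pi$ be the matrix with all entries $1/N$.

\begin{theorem}\label{mf}
Suppose {\rm(H2)} holds with $\alpha<1$, and let $A_N=b\Pi$. The constants $b,c,\ell_1,\ell_2$ are arbitrary. Then {\rm(\ref{lim})} on $E$, with $\cA=b\E$, has a unique solution $(Y,Z,0)$. For large $N$ the system {\rm(\ref{sys}), (\ref{hom})} has a unique solution, and
\[
\frac1N\sum_i\E\Big[\sup_t|Y^i_t-Y_t(\omega^i)|^2+\int_0^T\Big(|Z^{ii}_t-Z_t(\omega^i)|^2+\sum_{k\ne i}|Z^{ik}_t|^2\Big)dt\Big]\le\frac CN .
\]
\end{theorem}

\pf On $E$ we have $Q=\E$. By (\ref{KQ}), $K\cA=0$ and $\cA$ vanishes on $\cR$. So (\ref{weak}) holds for (\ref{lim}) with $\kappa=\sqrt\alpha$, and $M=0$ by martingale representation. For the particle system,
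\[
\kappa_N=\sqrt\alpha+|b|(\ell_1+\ell_2)N^{-1/2}+|bc|N^{-1}\to\sqrt\alpha .
\]
Lemma \ref{fix} gives both solvability claims.

The copies $X(\omega^i)$ solve the particle system with additional terms $F^0,H^0$. These are bounded by a constant times the differences between the empirical averages in (\ref{hom}), evaluated at the copies, and the corresponding expectations. Given $\omega^i$, the summands with $j\ne i$ are i.i.d., and they are square integrable. Hence $\|F^0\|+\|H^0\|\le CN^{-1/2}$, and the estimate of Lemma \ref{fix} finishes the proof.\eop

\section{The limit for random couplings of size $N^{-1/2}$}

In this section $A_N=b\Pi+\sigma J$, with $b,\sigma\in\R$ and $J$ as follows.
\begin{enumerate}
\item[(H3)] $J_{ij}=x_{ij}/\sqrt N$ and $x_{ii}=0$. The pairs $(x_{ij},x_{ji})$, $i<j$, are i.i.d.\ and generate $\mathcal I$. Their law does not depend on $N$ and is invariant under exchange of the coordinates. Moreover $\E x_{12}=0$, $\E x_{12}^2=1$ and $\E x_{12}^4<\infty$. We put $\tau=\E x_{12}x_{21}$.
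\end{enumerate}
This covers independent entries ($\tau=0$) and symmetric matrices ($\tau=1$).

There is a sequence $\ep_N\to0$, with $\ep_N\ge N^{-1/4}$, such that the event
\[
\mathsf G_N=\big\{\|J\|_{2,2}\le3,\ \|J\|_{1,\infty}\le\ep_N,\mbox{ all row and column norms lie in }[1-\ep_N,1+\ep_N]\big\}
\]
has probability tending to one. For the first condition we use the Bai--Yin theorem \cite[Chapter 5]{BS}: a Hermitian matrix with zero diagonal and i.i.d.\ centred entries above it, of variance $s^2$ and finite fourth moment, has norm $(2s+o(1))\sqrt N$. Applied to the symmetric part of $(x_{ij})$ and to $\sqrt{-1}$ times its antisymmetric part, it gives $\|J\|_{2,2}\le2\sqrt2+o(1)$. The second condition follows from a union bound and the fourth moment. After truncation at $\ep_N$, the sum of squares in a row or column has fourth central moment $O(\ep_N^4/N+N^{-2})=o(1/N)$. A union bound then gives the third condition, after enlarging $\ep_N$.

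\emph{Throughout, $J$ is replaced by $0$ outside $\mathsf G_N$.}

We now construct the limit space. Put $c_{++}=c_{--}=1$ and $c_{+-}=c_{-+}=\tau$. Let $\Omega_0=E$, $\mathcal H_{-1}=\{0\}$ and $\mathcal H_m=L^2(\Omega_m)$. The space $\Omega_{m+1}$ is the product of $\Omega_m$ with a probability space generated by centred jointly Gaussian variables $G_\pm X$, indexed by $X\in\mathcal H_m\ominus\mathcal H_{m-1}$, such that
\begin{equation}\label{cov}
\E[G_\epsilon X\,G_{\epsilon'}X']=c_{\epsilon\epsilon'}\E[XX'].
\end{equation}
Let $\Omega$ be the resulting infinite product. Then $G_\pm$ extend to linear isometries of $L^2(\Omega)$ into itself, and (\ref{cov}) holds for all $X,X'$. Their ranges are jointly Gaussian and independent of $\omega$. Thus $\Omega$ carries Gaussian fields indexed by its own $L^2$ space. Put
\[
\cJ=G_++G_-^*,\qquad \cA=b\E+\sigma\cJ .
\]
The term $G_+X$ is the field that the other particles produce. The term $G_-^*X$ is their reaction to the particle itself. Finally, let $\cF_{s,t}=\bigvee_m\mathcal D_m$, where
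\[
\mathcal D_0=\cE_{s,t},\qquad \mathcal D_{m+1}=\cE_{s,t}\vee\sigma(G_\pm X:X\in L^2(\mathcal D_m)).
\]

\begin{theorem}\label{dis}
Suppose {\rm(H2)} and {\rm(H3)} hold and $\sqrt\alpha+|\sigma|(\ell_1+\ell_2)<1$. The constants $b,c$ are arbitrary. Then $\Omega$ is admissible and {\rm(\ref{lim})} has a unique solution $(Y,Z,M)$ on it. For large $N$ the system {\rm(\ref{sys}), (\ref{hom})} has a unique solution. As $N\to\infty$,
\[
\mathcal W_2\Big(\frac1N\sum_i\delta_{(Y^i,Z^{ii})},\,{\rm Law}(Y,Z)\Big)\to0\quad\mbox{in probability},
\]
where $\mathcal W_2$ is the Wasserstein distance over $C([0,T];\R^n)\times L^2(0,T;\R^{n\times d})$, and
\[
\frac1N\sum_i\sum_{k\ne i}\E\int_0^T|Z^{ik}_t|^2dt\to\E|M_T|^2 .
\]
In particular, the limit depends on the law of the $x_{ij}$ only through $\tau$.
\end{theorem}

The proof needs four lemmas. A \emph{tree} is a finite rooted tree with a label $a_v\in L^\infty(E)$ at each vertex and a sign $\epsilon_e$ on each edge. We write $\st=(a;\epsilon_1\st_1,\dots,\epsilon_k\st_k)$, where $a$ is the root label and $\st_1,\dots,\st_k$ ($k\ge0$) are the branches. Using Wick products, define recursively
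\[
\st^\infty=a(\omega):\!G_{\epsilon_1}\st_1^\infty\cdots G_{\epsilon_k}\st_k^\infty\!: .
\]
We recall two facts from \cite[Chapters 2 and 3]{Ja}. Wick products of variables from a Gaussian family are total in $L^2$ of the $\sigma$-field it generates. The \emph{diagram formula} says that the expectation of a product of Wick products is the sum of the products of covariances over all complete pairings with no pair inside one Wick product. By induction, for a tree $\mathsf s$ with labels $a'_v$ and signs $\epsilon'_e$,
\begin{equation}\label{ip}
\E[\st^\infty\mathsf s^\infty]=\sum_\iota\prod_v\E[a_va'_{\iota v}]\prod_ec_{\epsilon_e\epsilon'_{\iota e}},
\end{equation}
where $\iota$ runs over the isomorphisms of the underlying rooted trees. The diagram formula also gives
\begin{equation}\label{Jt}
\cJ\st^\infty=(1;+\st)^\infty+1_{\{k=1\}}\,c_{-\,\epsilon_1}\E[a]\,\st_1^\infty .
\end{equation}

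\begin{lemma}\label{adm}
The trees with $\cE_{s,t}$-measurable labels are total in $L^2(\cF_{s,t})$, and $L^2(\cF_{T,0})=L^2(\Omega)$. The operator $P_{s,t}$ acts on $\st^\infty$ by replacing each label $a_v$ with $\E[a_v|\cE_{s,t}]$. It commutes with $\cJ$, and $\Omega$ is admissible.
\end{lemma}

\pf By induction on $m$, the trees of height at most $m$ with such labels are total in $L^2(\mathcal D_m)$. For $(s,t)=(T,0)$ this space is $\mathcal H_m$. If $\mathsf s$ has $\cE_{s,t}$-measurable labels, then (\ref{ip}) is unchanged when the labels of $\st$ are conditioned. This identifies $P_{s,t}\st^\infty$ and proves (F2). Since $G_\epsilon\st^\infty=(1;\epsilon\st)^\infty$, the projection $P_{s,t}$ commutes with $G_\pm$, hence with their adjoints. Property (F1) holds with $\cF^\circ_{s,t}=\sigma(G_\pm X:X\in L^2(\cF_{s,t}))$.

By (\ref{ip}) and density, $P_{t,0}$ is strongly continuous. So $t\mapsto G_\epsilon P_{t,0}X$ is a Gaussian process with independent increments and continuous variance, and it has a continuous version. Now $P_{t,0}\st^\infty$ is the continuous martingale $P_{t,0}a$ times a polynomial in such processes, with continuous deterministic coefficients. Doob's inequality extends continuity to all of $L^2$. The argument for $P_{T,t}$ is the same.\eop

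For $i\ne j$, let $J^+_{ij}$ be the variable $N^{-1/2}x_{ij}1_{\{|x_{ij}|\le\ep_N\sqrt N\}}$ minus its mean. Put $J^+_{ii}=0$ and $J^-=(J^+)^\top$. Then
\[
|J^\pm_{ij}|\le2\ep_N,\qquad N\E[J^\epsilon_{12}J^{\epsilon'}_{12}]\to c_{\epsilon\epsilon'} .
\]
The subtracted mean is $O(N^{-2}\ep_N^{-3})$, so $\|J-J^+\|_{2,2}\le CN^{-1/4}$ on $\mathsf G_N$. A tree defines a family $\st^N$ on the $N$-particle space by
\[
\st^{N,i}=\sum_\iota\prod_va_v(\omega^{\iota v})\prod_{e=(v,w)}J^{\epsilon_e}_{\iota v,\iota w}.
\]
Here $v$ is the parent of $w$, and $\iota$ runs over the injective maps from the vertices to $\{1,\dots,N\}$ that send the root to $i$. These families are jointly exchangeable in $i$.

\begin{lemma}\label{mom}
For trees $\mathsf s_1,\dots,\mathsf s_m$, the vector $(\mathsf s_r^{N,1})_r$ converges to $(\mathsf s_r^\infty)_r$ in law and with all joint moments.
\end{lemma}

\pf Expand $\E\prod_r\mathsf s_r^{N,1}$ and group the terms by the pattern of coincidences among the maps $\iota_r$. The union of the images is a connected graph with, say, $\nu+1$ vertices and at least $\nu$ edges. The pattern has $N^\nu(1+o(1))$ realizations. If an edge is covered only once, the expectation is zero. An edge covered $k\ge2$ times contributes $O(\ep_N^{k-2}/N)$. So only those patterns survive in which the union is a tree and each edge is covered exactly twice.

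In such a pattern each $\iota_r$ preserves the parent relation, because it is injective and fixes the root. An edge at the root is used by exactly two branches, which belong to different $\mathsf s_r$. The subtree below it is visited only by these two branches, so each of them is mapped isomorphically onto it. A surviving pattern is therefore a complete pairing of the branches, with no pair inside one $\mathsf s_r$, together with an isomorphism for each pair. The root contributes the expectation of the product of the root labels. By (\ref{ip}), a pair of branches $\epsilon\st,\epsilon'\st'$ contributes $c_{\epsilon\epsilon'}\E[\st^\infty\st'^\infty]$ in total. This is the diagram formula for $\E\prod_r\mathsf s_r^\infty$.

Single vertices and trees of the form $(1;\epsilon\st)$ have bounded and Gaussian limits, respectively. So they converge jointly in law, by the method of moments. Every $\mathsf s^\infty$ is a polynomial in finitely many of these. By convergence of moments, $\mathsf s^{N,1}$ differs from the same polynomial in their finite-$N$ versions by $o(1)$ in $L^2$.\eop

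We compare the spaces through a convergence in the spirit of Kuwae--Shioya \cite{KS}. Let $\mathcal V$ be a separable Hilbert space; for processes we take $\mathcal V=L^2(0,T;\R^k)$. A \emph{tree polynomial} is a finite sum $\pp=\sum_k\st_ke_k$ with $e_k\in\mathcal V$. The variables $\pp^\infty$ are dense in $L^2(\Omega;\mathcal V)$, and $\|\pp^N\|\to\|\pp^\infty\|$.

For $\mathcal V$-valued families $X^N$ we write $X^N\cv X$ if for each $\eta>0$ some $\pp$ satisfies
\[
\|X-\pp^\infty\|+\limsup_N\|X^N-\pp^N\|<\eta .
\]
Equivalently, $\|X^N-\pp^N\|\to\|X-\pp^\infty\|$ for every $\pp$. The triangle inequality and dominated convergence give the following rules.
\begin{enumerate}
\item[(C1)] The convergence $\cv$ is preserved by sums and by bounded linear maps of $\mathcal V$, and it implies convergence of norms. If $X^N_m\cv X_m$, $X_m\to X$ and $\lim_m\limsup_N\|X^N_m-X^N\|=0$, then $X^N\cv X$.
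\item[(C2)] To show that uniformly Lipschitz maps preserve $\cv$, it suffices to test them on tree polynomials whose limits are dense in the domain.
\item[(C3)] If $x^N_t\cv x_t$ for a.e.\ $t$ and $\sup_N\|x^N_t\|\in L^2(0,T)$, then $x^N\cv x$.
\end{enumerate}

\begin{lemma}\label{mat}
If $X^N\cv X$, then $\|\Pi X^N-\E X\|\to0$ and $JX^N\cv\cJ X$.
\end{lemma}

\pf We use one counting bound. Take a fixed simple graph with $\nu$ free vertices and at most one vertex pinned at $i$. Put a bounded function of $\omega$ at each vertex, and require it to be centred at isolated free vertices. Put on each edge $e$ a centred function of its pair of couplings, of variance at most $s_e$. Then the sum of the products over all injective placements has second moment at most
\begin{equation}\label{count}
CN^\nu\prod_es_e .
\end{equation}
Indeed, two terms are orthogonal unless they occupy the same set of particles.

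By (C2) we may take $X^N=\st^N$, where $\st$ has $\nu$ edges, root $o$ and root label $a$. If $\nu=0$, the first claim is the law of large numbers. If $\nu\ge1$, then $\E\st^\infty=0$, and (\ref{count}) gives $\|\Pi\st^N\|^2\le CN^{-2}N^{\nu+1}N^{-\nu}$.

Next, $(J^+\st^N)^i$ is a sum over injective maps $\iota$ with $j:=\iota o\ne i$, carrying the extra factor $J^+_{ij}$. The maps that avoid $i$ give exactly $(1;+\st)^{N,i}$. Consider those with $\iota v=i$ for a given vertex $v$.

If $v$ is not a child of $o$, the extra edge is new, and (\ref{count}) gives a second moment $O(1/N)$.

If $v$ is a child of $o$, the edge between them carries $J^-_{ji}J^\epsilon_{ji}$, where $\epsilon$ is its sign. The centred part of this product has variance $O(\ep_N^2/N)$, so it contributes $O(\ep_N^2)$. Its mean is $(c_{-\,\epsilon}+o(1))/N$, and taking the mean removes the edge. If $o$ has another child, (\ref{count}) bounds the resulting contribution by $CN^{-2}N^\nu N^{1-\nu}=C/N$. If $v$ is the only child, the same bound applies to the part with root label $a-\E a$. The remaining part is
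\[
\frac{N-\nu}N\,(c_{-\,\epsilon}+o(1))\,\E[a]\,\st_1^{N,i}.
\]

So $J^+\st^N$ is within $o(1)$ of the finite-$N$ version of the right side of (\ref{Jt}). The latter has bounded fourth moments, so its restriction to the complement of $\mathsf G_N$ is negligible. Hence $J^+$ may be replaced by $J$.\eop

\begin{lemma}\label{ops}
The convergence $\cv$ is preserved by $P_{s,t}$ and $I_W^*$, by $I_W$ and $I_B$ on $\cM$, and by the coefficient maps $\bff,\bg$ of {\rm(\ref{hom})} and {\rm(\ref{lim})}.
\end{lemma}

\pf We use (C2) throughout. Since $\iota$ is injective, the labels in each term of $\st^{N,i}$ are evaluated at independent particles. So $P_{s,t}$ acts on $\st^N$ by conditioning the labels, exactly as it does on $\st^\infty$.

Write $\st^{N,i}=a(\omega^i)R^{N,i}$, where $R$ is the same tree with root label $1$. Then $R^{N,i}$ is measurable for $\mathcal I$ and the $\omega^j$, $j\ne i$. By independence and (C1), $\st^N\cv\st^\infty$ remains true for root labels in $L^2(E)$. If the labels are $\cE_{s,s'}$-measurable, then $I_W$ and $I_B$ act on $\st1_{(s,s']}$ by multiplying the root label by a Brownian increment. Such processes are total in $\cM$, which settles the two integrals. By (\ref{prod}),
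\[
(I_W^*\st^N)^i_t=(I_W^*a)_t(\omega^i)\,P_{t,t}R^{N,i},
\]
and the same formula holds in the limit. Now (C3) settles $I_W^*$.

For $\bff$ and $\bg$, in view of Lemma \ref{mat} and (C3), it suffices to prove that
\begin{equation}\label{ker}
\Big(\frac1N\sum_{j\ne i}\theta(\omega^i,\omega^j,\pp^{N,i},\pp^{N,j})\Big)_i\cv\E'\big[\theta(\omega,\omega',\pp^\infty,(\pp^\infty)')\big]
\end{equation}
when $\theta$ is uniformly Lipschitz in $(x,x')$ and square integrable at the origin. Functions of a single particle are the special case in which $\theta$ ignores the primed variables.

If $a$ is bounded and $u$ is bounded and Lipschitz, Lemma \ref{mom} and the second form of the definition give $(a(\omega^i)u(\pp^{N,i}))_i\cv a\,u(\pp^\infty)$. With the first claim of Lemma \ref{mat}, this proves (\ref{ker}) for products $a(\omega)u(x)a'(\omega')u'(x')$.

For general $\theta$, subtracting a function of $(\omega,\omega')$ that is small in $L^2$ makes $\theta$ bounded at the origin. Let $w=1+|x|^2+|x'|^2$. Let $C_w$ be the separable space of continuous functions $v(x,x')$ with $v/w\to0$ at infinity, normed by $\sup|v|/w$. Then $\theta\in L^4(E^2;C_w)$. Finite sums of the above products are dense in this space, by the Stone--Weierstrass theorem. Since $\pp^{N,i}$ has bounded eighth moments, H\"older's inequality bounds the approximation error on both sides of (\ref{ker}), uniformly in $N$. We conclude by (C1).\eop

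\noindent{\bf Proof of Theorem \ref{dis}.} \emph{Step 1: solvability.} Put $\kappa=\sqrt\alpha+|\sigma|(\ell_1+\ell_2)$. By the definition of $\mathsf G_N$, the constants in (\ref{kappa}) satisfy $\kappa_N\le\kappa+o(1)$, and $\|A_N\|_{2,2}\le|b|+3|\sigma|$.

On $\Omega$, the operator $\cA$ preserves $\cM$ by Lemma \ref{adm}. We have $G_+=QG_+$ and $G_-^*=G_-^*Q$. So (\ref{KQ}) gives, for $u\in\cR$ and $x\in\cM$,
\[
\cA u=\sigma G_+u,\qquad K\cA x=\sigma KG_-^*x,\qquad K\cA u=0 .
\]
Hence (\ref{weak}) holds for (\ref{lim}) with the constant $\kappa$. Lemma \ref{fix} gives both solvability claims. Its maps $\Theta_N$, for large $N$, and $\Theta$ are contractions with a common $\beta$ and a common factor.

\medskip
\emph{Step 2: convergence of the solutions.} By Lemma \ref{ops}, (C1), (C3) and the formulas of Lemma \ref{lin}, we have $\Theta_N^m(0)\cv\Theta^m(0)$ for every $m$. The iterates converge geometrically, uniformly in $N$. So (C1) gives $(Y^N,Z^N)\cv(Y,Z)$, where the superscript marks the particle solution.

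By Lemma \ref{ops} again, the drifts $F^N$ and noise coefficients $H^N$ of the solutions converge. So do $\zeta^N_t$ and $Y^N_t$ for each $t$, and
\[
M^N_T=\zeta^N_0-P_{0,0}\zeta^N_0-I_WZ^N\cv M_T .
\]
Convergence of norms gives the claim on the off-diagonal integrands.

\medskip
\emph{Step 3: empirical measures.} If $X^N\cv X$, then the empirical measure of $X^N$ converges to the law of $X$ in $\mathcal W_2$ over $\mathcal V$, in probability. By approximation it suffices to check this for a tree polynomial, whose values lie in a finite-dimensional space. There the integrals of bounded Lipschitz functions converge in $L^2$, by Lemma \ref{mat} and (\ref{ker}), and the expected fourth moments are bounded. This implies the assertion.

We apply it to $(Y^N_{t_0},\dots,Y^N_{t_k},Z^N)$ with $t_m=mT/k$. This proves the theorem with $Y^i$ and $Y$ replaced by their polygonal interpolations. The interpolations of $Y$ converge to $Y$ in $L^2(\Omega;C([0,T]))$. Let ${\rm osc}_k$ denote the largest oscillation of a path on a cell. It remains to show that
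\[
\lim_k\limsup_N\|{\rm osc}_k(Y^N)\|=0 .
\]
We have
\[
Y^N_t=P_{t,0}\zeta^N_0+P_{T,t}I_BH^N-I_BH^N-\int_0^tF^N_sds .
\]
The last term contributes at most $(T/k)^{1/2}\|F^N\|$. In the first term, Doob's inequality allows us to replace $\zeta_0^N$ by some $\pp^N$, with an arbitrarily small error that is uniform in $k$. Let $\Delta_m$ denote the increment over the $m$th cell. By Doob's inequality and Lemma \ref{mom},
\[
\limsup_N\E\,{\rm osc}_k(P_{\cdot,0}\pp^{N,1})^4\le C\,\E\sum_m|\Delta_mP_{\cdot,0}\pp^\infty|^4 .
\]
The last sum is at most $\max_m|\Delta_m|^2\sum_m|\Delta_m|^2$. The first factor tends to zero in $L^2$, because $P_{\cdot,0}\pp^\infty$ is a continuous martingale with all moments. The second is bounded in $L^2$, by Burkholder's inequality. The backward martingale $P_{T,t}I_BH^N$ is treated in the same way.\eop

\begin{remark}\label{sharp}\rm
The constant $1$ in (\ref{thr}) is optimal in the following sense. On $\mathsf G_N$ all row sums of $A_N\circ A_N$ are $\sigma^2+o(1)$, and so is its spectral radius. Let $\chi$ be the process of Step 4 in Section 3. Take $g=\ell_1\chi_t(\omega)w$ and all other coefficients zero, so that $\alpha=\ell_2=0$. If $|\sigma|\ell_1>1$, then for large $N$ and every realization in $\mathsf G_N$, existence or uniqueness fails for some additive term $h\in\cM$ in the noise coefficient. The same holds for $\phi^g=\ell_2\tilde\chi_t(\omega)z$ if $|\sigma|\ell_2>1$. We do not claim that (\ref{thr}) is exact when several of $\alpha,\ell_1,\ell_2$ are nonzero, and we obtain no rate in Theorem \ref{dis}.
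\end{remark}

\section{One solvable example}

Let $n=d=1$, $\tau=0$ and $\sigma\ne0$, and consider
\[
Y^i_t=W^i_T+\sigma\int_t^T\sum_jJ_{ij}\sin Y^j_s\,ds+B^i_T-B^i_t-\sum_k\int_t^TZ^{ik}_sdW^k_s .
\]
Here $\alpha=\ell_1=\ell_2=0$, so Theorem \ref{dis} applies for every $\sigma$.

\begin{theorem}
Under {\rm(H3)} with $\tau=0$, the limit $Y$ is a centred Gaussian process and $M\ne0$. The variance of $Y_t$ is $q(t)=C(t;t,t)$, where $C(r;s,s')$, $r\le s\wedge s'$, is the unique bounded measurable solution of
\begin{equation}\label{three}
C(r;s,s')=r+T-s\vee s'+\sigma^2\int_s^T\!\!\int_{s'}^Te^{-(q(u)+q(u'))/2}\sinh C(r;u,u')\,du'\,du .
\end{equation}
\end{theorem}

\pf Since $\tau=0$, the field $G_-$ is independent of $(\omega,G_+)$. So $G_-^*$ annihilates functions of $(\omega,G_+)$. By induction the reaction term vanishes along the Picard iteration, and hence
\[
Y_t=W_t+B_T-B_t+\sigma G_+P_{t,t}\int_t^T\sin Y_u\,du .
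\]
This process is centred Gaussian.

Put $C(r;s,s')=\E[P_{r,0}Y_s\,P_{r,0}Y_{s'}]$. For $r\le u$, the variable $Y_u-P_{r,0}Y_u$ is jointly Gaussian with the generators of $\cF_{r,0}$ and uncorrelated with them. So it is independent of $\cF_{r,0}$, and
\[
P_{r,0}\sin Y_u=e^{-(q(u)-C(r;u,u))/2}\sin(P_{r,0}Y_u).
\]
A centred Gaussian pair satisfies $\E[\sin U\sin U']=e^{-(\E U^2+\E U'^2)/2}\sinh\E[UU']$. Since $G_+$ is an isometry that commutes with $P_{r,0}$, we obtain (\ref{three}).

For two bounded solutions, let $D(t)$ be the supremum of their distance over $s,s'\ge t$ and $r\le s\wedge s'$. Then $D(t)\le C'\int_t^TD(u)du$, so $D=0$.

Finally, $M_T=\sigma G_+(1-P_{0,0})\int_0^T\sin Y_u\,du$. This is nonzero, because $P_{0,0}W_T=0$ and $\E[W_T\sin Y_u]=ue^{-q(u)/2}>0$ for $u>0$.\eop

\begin{remark}\rm
Equation (\ref{three}) is a backward counterpart of the two-time covariance equation of Sompolinsky--Crisanti--Sommers \cite{SCS}. The third time $r$ records how much of the future field can be predicted at time $r$.
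\end{remark}

\end{document}
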